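\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumitem}

\title{Efficient Bayesian Inference in Semi-parametric Linear Inverse Problems without Regularity of the Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ti}{\tilde{\imath}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asspt}[thm]{Assumption}

\begin{document}
\maketitle

\begin{abstract}
A signal $f$ in a Hilbert space is observed in white noise through a linear operator $K_\theta$ with unknown $\theta\in\RR^d$. For scalar $\theta$, Magra and van der Vaart proved a Bernstein-von Mises theorem under an entropy condition, a no-bias condition and a shift condition on the prior. We replace these by a necessary and sufficient condition. We then show that if $K_\theta$ is smooth in $\theta$ and bounded below in a suitable norm, one explicit product prior, which does not depend on the noise level, satisfies the theorem at every pair $(\theta,f)$ where $\theta$ is interior, identifiable and has nonsingular efficient information. The signal needs no smoothness, and its rate of recovery may be arbitrarily slow. For attenuated X-ray transforms this extends the theorem from smooth sources on the disk to square integrable sources on any simple surface.
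\end{abstract}

\section{Introduction}

Let $H_1$ and $H_2$ be separable real Hilbert spaces, and let $K_\theta:H_1\to H_2$ be bounded linear operators indexed by a compact set $\Theta\subset\RR^d$. We observe
\begin{equation}\label{eq:obs}
X^{(n)}=K_\theta f+\frac1{\sqrt n}\dot W,
\end{equation}
where $\dot W$ is Gaussian white noise on $H_2$. The unknown pair $(\theta,f)$ receives a product prior $\Pi=\pi_\theta\times\pi_f$. The question is whether the marginal posterior of $\theta$ satisfies a Bernstein-von Mises (BvM) theorem when the data come from a fixed pair $(\theta_0,f_0)$.

For $d=1$, Magra and van der Vaart \cite[Theorem 2.2]{MV} give sufficient conditions. Besides posterior consistency, they ask for a finite entropy integral, a least favourable direction, a no-bias condition, and near invariance of $\pi_f$ under shifts. They verify these for Gaussian priors that are rescaled with $n$, when $f_0$ lies in the reproducing kernel Hilbert space (RKHS) and the posterior of $K_\theta f$ contracts faster than $n^{-1/4}$. In their X-ray application $f_0$ is infinitely smooth. Related models are treated by the same method in \cite{MVZ,MMV}.

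We improve on this in two steps. Theorem \ref{thm:general} replaces the four conditions by a necessary and sufficient one, for any prior on $f$ and any $d$. Our main result, Theorem \ref{thm:main}, shows that for a large class of operators no regularity of $f_0$ is needed at all. A single prior $\pi_f$, independent of $n$, gives the BvM for every $f_0\in H_1$ at which $\theta_0$ is identifiable and the efficient information is nonsingular. The prior is a countable mixture of centred Gaussian measures. It can be chosen to recover smooth signals at the usual nonparametric rates as well.

The method of \cite{MV} goes back to Castillo \cite{Ca}; see also \cite{CR} and \cite[Chapter 12]{GV}. Bickel and Kleijn \cite{BK} have a version without a nuisance rate, but it assumes a totally bounded nuisance space and $\sqrt n$-contraction of the marginal posterior. Bias conditions have been relaxed in other models by dependent priors \cite{YCD,RV}, by reparametrisation \cite{Wa}, and by correcting the posterior or the functional \cite{CR,Yiu,Ro}. Rosa \cite{Ro} also replaces shifts by general vector fields and obtains error bounds. We keep the parametrisation, the independence of $\theta$ and $f$, and the ordinary posterior. On the frequentist side it is classical that linearity in the nuisance parameter makes estimated scores unbiased, so that consistency suffices for efficiency \cite{Bi,Kl}. Theorem \ref{thm:main} is a Bayesian counterpart of this fact.

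The usual proof compares $(\theta,f)$ with $(\theta_0,f+(\theta-\theta_0)\gamma)$ for a fixed direction $\gamma$. This leaves an error quadratic in $f-f_0$, which causes the rate condition. The error disappears if the shift is replaced by the linear map $f\mapsto(K_{\theta_0}^*K_{\theta_0})^{-1}K_{\theta_0}^*K_\theta f$. However, such a map typically sends an infinite dimensional Gaussian measure to a singular one. We therefore mix Gaussian measures that have small effective dimension and an RKHS invariant under all these maps. The mixture is arranged so that whenever one component needs a large RKHS element to fit the data, another component achieves the same fit with a bounded one.

Section 2 states the two theorems and Section 3 constructs and analyses the prior. Sections 4 and 5 treat paired observations and attenuated X-ray transforms. The longer proofs are collected in Section 6.

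\section{Main Results}

\subsection{Likelihood and Information}

The parameter $f$ ranges over a linear subspace $H\subseteq H_1$. Throughout, $\theta_0$ is an interior point of $\Theta$, the prior $\pi_\theta$ has a continuous positive density $\varpi$, the maps $\theta\mapsto K_\theta f$ are continuous, and $\theta\mapsto K_\theta f_0$ is differentiable at $\theta_0$. Stochastic limits refer to the true distribution. Constants $c,C$ may depend on $(\theta_0,f_0)$ and the operators, but not on $n$.

Put $h_0=K_{\theta_0}f_0$. The log-likelihood ratio of a signal $h\in H_2$ against $h_0$ is
\[
\Lambda(h)=\sqrt n\ip{\dot W}{h-h_0}-\frac n2\|h-h_0\|^2 .
\]
In integrals over $h$ we use a jointly measurable version of this process. By Fubini's theorem the choice of version is immaterial.

Let $P$ be the orthogonal projection onto the closure of $K_{\theta_0}H$. Define $\Psi:\RR^d\to H_2$, the efficient information, and the normalised efficient score by
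\[
\Psi u=(I-P)\sum_{j=1}^du_j\,\partial_jK_{\theta_0}f_0,\qquad
\ti=\Psi^*\Psi,\qquad \Delta=\ti^{-1}\Psi^*\dot W .
\]
When $d=1$ and a least favourable direction exists, these are the quantities used in \cite{MV}. We say that \emph{the BvM holds at $(\theta_0,f_0)$} if $\ti$ is nonsingular and
\[
\TV_n:=\Big\|\Pi(\theta\in\cdot\mid X^{(n)})-N\Big(\theta_0+\frac{\Delta}{\sqrt n},\frac{\ti^{-1}}n\Big)\Big\|_{\TV}\overset{P}{\to}0 .
\]

\subsection{A BvM for Arbitrary Priors}

In this subsection $\pi_f$ is any prior on $H$, possibly depending on $n$. Let $\Theta_n\subset\Theta$ be Borel sets shrinking to $\theta_0$ such that $\sqrt n(\Theta_n-\theta_0)$ eventually contains every ball, and let $H_n\subset H$ be measurable. We assume that, for some $r_n\to0$,
\begin{gather}
a_n:=\Pi\big((\Theta_n\times H_n)^c\mid X^{(n)}\big)\overset P\to0,\label{eq:loc1}\\
\|(I-P)K_\theta f-\Psi(\theta-\theta_0)\|\le r_n|\theta-\theta_0|\quad\text{on }\Theta_n\times H_n.\label{eq:loc2}
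\end{gather}
With $\theta_t=\theta_0+t/\sqrt n$, define the \emph{projected marginal likelihood}
\[
J_n(t)=1_{\Theta_n}(\theta_t)\int_{H_n}e^{\Lambda(PK_{\theta_t}f)}\,d\pi_f(f).
\]
It depends on the noise only through $P\dot W$.

\begin{thm}\label{thm:general}
Let $\ti$ be nonsingular and assume \eqref{eq:loc1} and \eqref{eq:loc2}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The BvM holds at $(\theta_0,f_0)$ if and only if both of the following hold in probability.
\begin{enumerate}[label=(\alph*)]
\item $\Pi(\sqrt n|\theta-\theta_0|>M_n\mid X^{(n)})\to0$ for every $M_n\to\infty$.
\item For every $M>0$, the law on $\{|t|\le M\}$ with density proportional to $J_n$ tends to the uniform law in total variation.
\end{enumerate}
\item Suppose that for some positive measurable functions $c_n$ of $P\dot W$,
\[
\mathcal E_n:=\int_{\RR^d}\Big|\frac{J_n(t)}{c_n}-1\Big|\,e^{-t^T\ti t/4}\,dt\overset P\to0 .
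\]
Then the BvM holds, and
\[
\TV_n=O_P(1)\Big(\mathcal E_n+r_n+a_n+\sup_{\Theta_n}|\varpi-\varpi(\theta_0)|\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:pgeneral}. Conditions \eqref{eq:loc1} and \eqref{eq:loc2} hold in the setting of \cite[Theorem 2.2]{MV}. Indeed, for $d=1$ and $u=\theta-\theta_0$, the left side of \eqref{eq:loc2} is at most
\[
\|(K_\theta-K_{\theta_0}-u\dot K_{\theta_0})f\|+|u|\,\|\dot K_{\theta_0}(f-f_0)\| .
\]
The Taylor estimate, posterior boundedness and consistency assumed there make this $o(|u|)$ uniformly on sets of posterior mass tending to one. The remaining hypotheses of that theorem, on entropy, the least favourable direction, the bias and prior shifts, can therefore be replaced by (a) and (b), which cannot be weakened.

\subsection{A BvM at Every Signal}

\begin{asspt}\label{ass}
We have $H=H_1$, and:
\begin{enumerate}[label=(\roman*),leftmargin=*]
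\item $\theta\mapsto K_\theta$ is $C^s$ in operator norm on an open neighbourhood of $\Theta$, for an integer $s>1+5d/2$;
\item for every $\theta\in\Theta$ there is $c>0$ such that $\|K_\theta f\|\ge c\|f\|$ for all $f\in H_1$.
\end{enumerate}
\end{asspt}

By compactness the constant in (ii) can be taken uniform. Item (ii) does not require the problem to be well posed in $L^2$, because we may take for $H_1$ the completion of the signal space in a weak norm. In Section \ref{sec:xray} this is a Sobolev norm of order $-1/2$. The content of the assumption is that all $K_\theta$ smooth by the same amount, and that their derivatives smooth at least as much.

Call $(\theta_0,f_0)$ \emph{regular} if $\theta_0$ is interior, $\ti$ is nonsingular, and $h_0\notin K_\theta H_1$ for all $\theta\in\Theta\setminus\{\theta_0\}$.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass} there is a countable mixture $\pi_f$ of centred Gaussian measures on $H_1$, depending only on the family $(K_\theta)$ and not on $n$, with the following property. For every $\pi_\theta$ with a continuous positive density, the BvM for the prior $\pi_\theta\times\pi_f$ holds at every regular pair $(\theta_0,f_0)\in\Theta\times H_1$.
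\end{thm}

This is part of Theorem \ref{thm:rate} below. Regularity cannot be dropped: the limit law is undefined if $\ti$ is singular, and no prior gives the BvM at two pairs with the same signal and different values of $\theta$.

Theorem \ref{thm:main} does ask more of the operators than \cite{MV} in two respects. For $d=1$ it uses four derivatives in $\theta$ instead of two. It also excludes the one-sample deconvolution model of \cite[Section 4]{MV}, where $\dot K_\theta$ smooths less than $K_\theta$. Theorem \ref{thm:general} has neither restriction. We make no claim about the cost of sampling from the posterior.

\section{Mixtures of Gaussian Priors}\label{sec:prior}

Assumption \ref{ass} is in force in this section. Fix $p\in(0,1/2)$ with $s>1+d/2+d/p$, and put
\[
\kappa_n=n^p\log n=o(\sqrt n).
\]
Write $K_\theta^+=(K_\theta^*K_\theta)^{-1}K_\theta^*$, so that $P=K_{\theta_0}K_{\theta_0}^+$.

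\subsection{Construction of the Prior}

\begin{lemma}\label{lem:ops}
There are bounded operators $A_1,A_2,\dots$ on $H_1$ with $\sum_i\|A_i\|^p\le1/2$ such that, for all $\theta,\theta'\in\Theta$,
\[
K_{\theta'}^+K_\theta=I+\sum_iz_iA_i
\]
for real numbers $z_i=z_i(\theta,\theta')$ with $(\sum_iz_i^2)^{1/2}\le C|\theta-\theta'|$.
\end{lemma}

\begin{proof}
Both $K_\theta$ and $K_\theta^+$ are $C^s$ near $\Theta$. Multiply them by a smooth cutoff equal to one on $\Theta$, and expand in the real trigonometric basis $(\phi_k)_{k\in\mathbb Z^d}$ of a large cube. Integration by parts shows that the coefficients have operator norm $O((1+|k|)^{-s})$. Choose $r$ with $1+d/2<r<s-d/p$ and set $\psi_k=(1+|k|)^{-r}\phi_k$. On $\Theta$ we obtain
\[
K_\theta=\sum_k\psi_k(\theta)E_k,\qquad K_\theta^+=\sum_k\psi_k(\theta)E_k',\qquad \sum_k\big(\|E_k\|^p+\|E'_k\|^p\big)<\infty .
\]
The map $\theta\mapsto(\psi_k(\theta))_k$ is bounded and Lipschitz into $\ell^2(\mathbb Z^d)$, and
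\[
K_{\theta'}^+K_\theta-I=K_{\theta'}^+(K_\theta-K_{\theta'})=\sum_{k,l}\psi_k(\theta')\big(\psi_l(\theta)-\psi_l(\theta')\big)E'_kE_l .
\]
Let $(A_i)$ enumerate the products $E_k'E_l$, multiplied by a small constant.
\end{proof}

\paragraph{The components.}
Let $\WW$ be the set of finite words $w=i_1\cdots i_m$ in the positive integers. Put $A_w=A_{i_1}\cdots A_{i_m}$, with $A_\emptyset=I$. Then $\|A_w\|\le1$ and $\sum_w\|A_w\|^p\le2$. Hence the sets $\WW_k=\{w:\|A_w\|\ge1/k\}$ satisfy
\begin{equation}\label{eq:words}
|\WW_k|\le2k^p,\qquad\sum_{w\notin\WW_k}\|A_w\|^2\le2k^{p-2}.
\end{equation}
Write $\ell^2=\ell^2(\WW)$, with norm $|\cdot|$ and basis $(e_w)$. For a unit vector $g\in H_1$ define
\[
T_g:\ell^2\to H_1,\qquad T_gx=\sum_wx_wA_wg .
\]
Then $T_ge_\emptyset=g$ and $\|T_g\|_{\HS}^2\le2$. The Gaussian component attached to $g$ is the law of $T_g\xi=\sum_w\xi_wA_wg$, where the $\xi_w$ are independent standard normal variables.

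The components have two properties, both uniform in $g$. First, they have small effective dimension. For a Hilbert-Schmidt operator $B$ defined on $\ell^2$, let $D(B)=\log\det(I+nB^*B)$. Hadamard's inequality gives $D(B)\le\sum_w\log(1+n\|Be_w\|^2)$. Since $\log(1+x)\le(2/p)x^{p/2}$,
\begin{equation}\label{eq:det}
D(T_g)+D(K_{\theta_0}T_g)\le Cn^{p/2}.
\end{equation}
Second, their RKHS is invariant. The operators $V_ie_w=e_{iw}$ are isometries of $\ell^2$ with orthogonal ranges, and $A_iT_g=T_gV_i$. This representation of a family of operators by shifts is the one of Rota \cite{Rota} and Popescu \cite{Po}. With $S_\theta=I+\sum_iz_i(\theta,\theta_0)V_i$, Lemma \ref{lem:ops} gives
\begin{equation}\label{eq:inv}
PK_\theta T_g=K_{\theta_0}T_gS_\theta,\qquad\|S_\theta-I\|\le C|\theta-\theta_0| .
\end{equation}

\paragraph{The mixing distribution.}
Choose \emph{seeds} $g_1,g_2,\dots$ dense in the unit sphere of $H_1$, and weights $\nu_j\in(0,1]$ with $\sum_j\sqrt{\nu_j}<\infty$. This kind of summability condition is taken from \cite{BC,SW}. For $k\ge1$, let $\YY_k$ be the finite set of vectors in $\ell^2$ that are supported on $\WW_k$ and have coordinates in $k^{-1}\mathbb Z\cap[-k,k]$. Put $q_k=(2k^2|\YY_k|)^{-2}$. By \eqref{eq:words},
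\begin{equation}\label{eq:q}
\log(1/q_n)\le C\kappa_n\qquad(n\ge2).
\end{equation}
Let $\Omega$ be the countable set of finite sequences
\[
\omega=\big(j;(k_1,y_1),\dots,(k_N,y_N)\big),\qquad N\ge0,\quad y_l\in\YY_{k_l}.
\]
To $\omega$ we attach a unit vector $g(\omega)$. Start from $g=g_j$ and, for $l=1,\dots,N$ in turn, replace $g$ by $T_gy_l/\|T_gy_l\|$, leaving it unchanged if $T_gy_l=0$. Let $\nu$ be the probability distribution on $\Omega$ with
\[
\nu(\omega)\propto\nu_j\,q_{k_1}\cdots q_{k_N}.
\]
Because $\sum_k|\YY_k|\sqrt{q_k}=\pi^2/12<1$, it is well defined and
\begin{equation}\label{eq:sqrt}
\sum_\omega\sqrt{\nu(\omega)}<\infty .
\end{equation}
The prior $\pi_f$ is the law of
\begin{equation}\label{eq:prior}
f=T_{g(\omega)}\xi,\qquad\omega\sim\nu\text{ independent of }\xi .
\end{equation}
It involves neither $n$ nor $(\theta_0,f_0)$.

\subsection{Posterior Contraction}

Define $\eps_n$ by
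\begin{equation}\label{eq:eps}
n\eps_n^2=\kappa_n+\inf_j\Big(n\operatorname{dist}^2(f_0,\RR g_j)+\log\frac1{\nu_j}\Big).
\end{equation}
The seeds are dense, so $\eps_n\to0$ for every $f_0\in H_1$. No speed of convergence will be needed. Let $\Omega_n=\{\omega:\nu(\omega)\ge e^{-n}\}$, a set with at most $e^n$ elements. The next lemma covers both the posterior and its projected version.

\begin{lemma}\label{lem:contr}
Let $R\in\{I,P\}$, and let $\varrho_n$ be probability measures on $\Theta$ with $\varrho_n(|\theta-\theta_0|\le\eps_n)\ge n^{-d}$ for large $n$. Let $\Pi_n^*$ be the law of $(\theta,\omega,f)$ with density proportional to $e^{\Lambda(RK_\theta f)}$ relative to the product of $\varrho_n$ and the law \eqref{eq:prior} of $(\omega,f)$. Then, for large $M$,
\[
\Pi_n^*\big(\omega\notin\Omega_n\text{ or }\|RK_\theta f-h_0\|>M\eps_n\big)=O_P(e^{-n\eps_n^2}).
\]
\end{lemma}

The proof is in Section \ref{sec:pcontr}. At a regular pair, the stability estimate needed to pass from the signal to the parameters is automatic.

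\begin{lemma}\label{lem:stab}
If $(\theta_0,f_0)$ is regular, then $|\theta-\theta_0|+\|f-f_0\|\le C\|K_\theta f-h_0\|$ on $\Theta\times H_1$.
\end{lemma}

\begin{proof}
The projection $Q_\theta=I-K_\theta K_\theta^+$ is norm continuous in $\theta$ and has kernel $K_\theta H_1$. Therefore
\[
Q_\theta h_0=Q_\theta(K_{\theta_0}-K_\theta)f_0=-\Psi(\theta-\theta_0)+o(|\theta-\theta_0|),
\]
and $Q_\theta h_0\ne0$ for $\theta\neq\theta_0$. By compactness, $\|K_\theta f-h_0\|\ge\|Q_\theta h_0\|\ge c|\theta-\theta_0|$. Finally,
$c\|f-f_0\|\le\|K_\theta(f-f_0)\|\le\|K_\theta f-h_0\|+C|\theta-\theta_0|$.
\end{proof}

\subsection{A BvM for the Mixture Prior}

Consider the projected marginal likelihood of the components in $\Omega_n$,
\[
\bar J_n(\theta)=\sum_{\omega\in\Omega_n}\nu(\omega)\,\EE_\xi\,e^{\Lambda(PK_\theta T_{g(\omega)}\xi)} .
\]
The key estimate, proved in Section \ref{sec:pflat}, says that it is flat on the scale $n^{-1/2}$. The bound does not involve $\eps_n$.

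\begin{prop}\label{prop:flat}
Let $f_0\in H_1$. There are constants $c,C$ and a version of $\bar J_n$ such that, with probability tending to one,
\[
\big|\log\bar J_n(\theta)-\log\bar J_n(\theta_0)\big|\le C\kappa_n|\theta-\theta_0|\qquad\text{whenever }|\theta-\theta_0|\le c .
\]
\end{prop}

\begin{thm}\label{thm:rate}
Let Assumption \ref{ass} hold, let $\pi_f$ be the prior \eqref{eq:prior}, and let $(\theta_0,f_0)$ be regular. Then the BvM holds at $(\theta_0,f_0)$, and the posterior of $f$ contracts at the rate $\eps_n$ in $H_1$. If $\varpi$ is Lipschitz, then
\[
\TV_n=O_P\big(\eps_n+n^{p-1/2}\log n\big).
\]
\end{thm}

\begin{proof}
Take $\Theta_n=\{|\theta-\theta_0|\le M\eps_n\}$ and $H_n=\{\|f-f_0\|\le M\eps_n\}$ with $M$ large. Apply Lemma \ref{lem:contr} with $R=I$ and $\varrho_n=\pi_\theta$, and then Lemma \ref{lem:stab}. The event $\{\omega\in\Omega_n,\ (\theta,f)\in\Theta_n\times H_n\}$ has posterior probability $1-O_P(e^{-n\eps_n^2})$. This proves contraction. It also shows that conditioning the prior on $\omega\in\Omega_n$ changes the posterior by $O_P(e^{-n\eps_n^2})=o_P(1/n)$ in total variation.

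We apply Theorem \ref{thm:general}(ii) to the conditioned prior, for which $a_n=o_P(1/n)$. With $u=\theta-\theta_0$,
\[
(I-P)K_\theta f=(I-P)(K_\theta-K_{\theta_0})f=\Psi u+O\big(|u|^2+|u|\,\|f-f_0\|\big),
\]
so \eqref{eq:loc2} holds with $r_n=C\eps_n$. Drop the normalising factor $1/\nu(\Omega_n)$ from $J_n$, and take $c_n=\bar J_n(\theta_0)$, which is a function of $P\dot W$. By Proposition \ref{prop:flat}, with probability tending to one and for almost every $t$ with $\theta_t\in\Theta_n$,
\begin{equation}\label{eq:sandwich}
J_n(t)\le\bar J_n(\theta_t),\qquad\big|\log(\bar J_n(\theta_t)/c_n)\big|\le C\kappa_n|t|/\sqrt n .
\end{equation}
In particular $0\le J_n(t)/c_n\le e^{|t|}$ for large $n$, so the region $|t|>\log n$ contributes $o_P(1/n)$ to $\mathcal E_n$.

For $|t|\le\log n$ and large $n$, the identity $PK_\theta f-h_0=K_{\theta_0}(f-f_0)+P(K_\theta-K_{\theta_0})f$ gives
\[
\|PK_{\theta_t}f-h_0\|\ge c\|f-f_0\|-\eps_n .
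\]
Apply Lemma \ref{lem:contr} with $R=P$ and $\varrho_n$ uniform on $\{\theta_t:|t|\le\log n\}$. If $M$ was chosen large enough,
\[
\int_{|t|\le\log n}\big(\bar J_n(\theta_t)-J_n(t)\big)\,dt=O_P(e^{-n\eps_n^2})\int_{|t|\le\log n}\bar J_n(\theta_t)\,dt=c_n\,o_P(1/n).
\]
Together with \eqref{eq:sandwich} this gives $\mathcal E_n=O_P(\kappa_n/\sqrt n)$, and both remaining claims follow.
\end{proof}

The freedom in the choice of seeds lets the same prior estimate smooth signals well.

\begin{cor}
Let $\mathcal F_1,\mathcal F_2,\dots\subset H_1$ have covering numbers satisfying $\log N(\eps,\mathcal F_k,\|\cdot\|)\le C_k\eps^{-1/\beta_k}$. The seeds and weights can be chosen so that, for every $k$ and every $f_0\in\mathcal F_k$,
\[
\eps_n\lesssim n^{-\beta_k/(2\beta_k+1)}+\sqrt{\kappa_n/n}.
\]
\end{cor}

\begin{proof}
For $k,l\ge1$, take a minimal $2^{-l}$-net $\mathcal N_{kl}$ of $\mathcal F_k$. For each of its points add a seed whose span contains that point, with weight $(k^2l^2|\mathcal N_{kl}|)^{-2}$. The square roots of the weights remain summable. By \eqref{eq:eps}, $n\eps_n^2\lesssim\kappa_n+\min_l(n4^{-l}+2^{l/\beta_k})$.
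\end{proof}

The first term dominates when $p<1/(2\beta_k+1)$. If $K_\theta$ is $C^\infty$ in $\theta$, then $p$ may be fixed as small as desired.

\section{Application to Paired Observations}

Magra, van der Vaart and van Zanten \cite{MVZ} observe both $f$ and $L_\theta f$, in independent white noises. This is model \eqref{eq:obs} with $K_\theta f=(f,L_\theta f)$. Their theorem requires the increments of $L_\theta$ to be smoothing. Its bias condition is verified through a contraction rate $o(n^{-1/4})$ or through special properties of the operators. Neither is needed for the prior \eqref{eq:prior}.

\begin{thm}
Let $\theta\mapsto L_\theta$ be $C^s$ in operator norm near $\Theta$, for an integer $s>1+5d/2$. For the prior \eqref{eq:prior}, the BvM holds whenever $\theta_0$ is interior, the vectors $\partial_jL_{\theta_0}f_0$ are linearly independent, and $L_\theta f_0\ne L_{\theta_0}f_0$ for $\theta\ne\theta_0$.
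\end{thm}

\begin{proof}
Assumption \ref{ass} holds because $\|K_\theta f\|\ge\|f\|$. The range of $K_\theta$ is the graph of $L_\theta$. It contains $h_0$ exactly when $L_\theta f_0=L_{\theta_0}f_0$. Likewise $\Psi u=0$ exactly when $\sum_ju_j\partial_jL_{\theta_0}f_0=0$. So the pair is regular, and Theorem \ref{thm:rate} applies.
\end{proof}

For example, let $L_\theta$ be the solution operator at a fixed positive time of the Dirichlet heat equation on $[0,1]$ with diffusivity $\theta\in\Theta\subset(0,\infty)$. Then the BvM holds for every nonzero initial temperature $f_0\in L^2[0,1]$.

\section{Application to X-ray Transforms on Simple Surfaces}\label{sec:xray}

Let $\MM$ be a simple Riemannian surface. Its oriented unit speed geodesics $\gamma:[0,\tau]\to\MM$ between boundary points are parametrised by the influx boundary $\partial_+S\MM$. As in \cite[Section 5]{MV}, this set carries the measure $\mu\,d\Sigma$ of Santal\'o's formula. Let $H_2$ be the corresponding complex $L^2$-space, regarded as a real Hilbert space. Given smooth complex functions $\chi_1,\dots,\chi_d$ with compact support in the interior of $\MM$, put $a_\theta=\sum_j\theta_j\chi_j$ and
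\[
K_\theta f(\gamma)=\int_0^\tau f(\gamma(t))\exp\Big(-\int_0^ta_\theta(\gamma(r))\,dr\Big)\,dt .
\]
The BvM in \cite{MV} concerns the Euclidean disk, $a_\theta=i\theta\chi$ with $\chi$ real, and smooth compactly supported $f_0$.

Embed $\MM$ in the interior of a slightly larger simple surface $\MM_1$, in which geodesics that leave $\MM$ do not return. Extend functions by zero, and let $H_1$ be the closure of $L^2(\MM)$ in the Sobolev space $H^{-1/2}$ of $\MM_1$. The sources may be taken all real or all complex.

\subsection{Regularity and Stability}

For a weight $\alpha\in C^\infty(S\MM_1)$, let $I_\alpha f(\gamma)=\int\alpha(\gamma,\dot\gamma)f(\gamma)\,dt$ on geodesics of $\MM_1$. We use two published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $\alpha$ has no zeros, then $N_\alpha=I_\alpha^*I_\alpha$ is a classical elliptic pseudodifferential operator of order $-1$ in the interior of $\MM_1$ \cite[Proposition 2]{FSU}.
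\item On a simple surface, the X-ray transform with any smooth complex attenuation is injective on smooth functions \cite[Theorem 1.1]{SU}.
\end{enumerate}
The step from ellipticity and injectivity to stability below is the standard one, also used in those papers.

\begin{prop}\label{prop:xray}
The operators $K_\theta$ extend to $H_1$ and satisfy Assumption \ref{ass} for every $s$.
\end{prop}

\begin{proof}
Identify geodesics of $\MM$ with their extensions to $\MM_1$. This preserves the measure, so $\|I_\alpha f\|_{H_2}^2=\ip{N_\alpha f}f$ for $f\in L^2(\MM)$. By (F1), $I_\alpha$ extends boundedly to $H_1$ if $\alpha$ has no zeros. Every weight is a difference of two such weights, so this holds for all $\alpha$. The linear map $\alpha\mapsto I_\alpha$ from $C^\infty(S\MM_1)$ to the bounded operators $H_1\to H_2$ has a closed graph, as one sees by applying it to $f\in L^2(\MM)$. Hence it is continuous.

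We have $K_\theta=I_{\alpha_\theta}$, where $-\log\alpha_\theta(x,v)$ is the integral of $a_\theta$ along the past of the geodesic through $(x,v)$. As $a_\theta$ vanishes near the boundary, $\alpha_\theta(x,v)$ is jointly smooth in $(\theta,x,v)$. This proves item (i).

For item (ii), (F1) and G{\aa}rding's inequality give
\[
\|f\|_{H^{-1/2}}\le C\|K_\theta f\|+C\|f\|_{H^{-1}},\qquad f\in H_1 .
\]
Suppose that $\|f_k\|_{H^{-1/2}}=1$ and $K_\theta f_k\to0$. A subsequence converges in $H^{-1}$ by compact embedding, and then in $H_1$ by the display. Its limit $f$ has norm one and satisfies $K_\theta f=0$. Thus $N_{\alpha_\theta}f=0$ in the interior of $\MM_1$, and $f$ is smooth by ellipticity. By (F2), $f=0$, a contradiction.
\end{proof}

\subsection{BvM for the Attenuation}

In \cite{MV}, identifiability and positive information are assumed, as Condition 5.3. For real sources they can be verified.

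\begin{thm}\label{thm:xray}
On any simple surface, the BvM for the prior \eqref{eq:prior} holds at every regular pair $(\theta_0,f_0)\in\Theta\times H_1$.

Suppose further that the sources are real, $d=1$ and $a_\theta=i\theta\chi$ with $\chi\ge0$. Put $b(\gamma)=\int_\gamma\chi$. Assume that $\operatorname{diam}(\Theta)\sup b<2\pi$, or that $\{b=c\}$ is a null set for every $c>0$. Then the BvM holds at every interior $\theta_0$ and every nonzero $f_0\in L^2(\MM)$ that vanishes outside $\{\chi>0\}$, and
\[
\ti\ge\tfrac14\|b\,K_{\theta_0}f_0\|^2>0 .
\]
\end{thm}

\begin{proof}
The first claim follows from Proposition \ref{prop:xray} and Theorem \ref{thm:rate}. For the second, let $\check\gamma$ be the reversal of $\gamma$, and define
\[
\mathcal R_\theta h(\gamma)=h(\check\gamma)-e^{-i\theta b(\gamma)}\,\overline{h(\gamma)} .
\]
Reversal preserves the measure, so $\mathcal R_\theta$ is real linear on $H_2$ with norm at most $2$. The substitution $t\mapsto\tau-t$ shows that $\mathcal R_\theta K_\theta f=0$ for real $f\in L^2(\MM)$, and hence for all $f\in H_1$.

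Differentiating this identity gives $\mathcal R_{\theta_0}\dot K_{\theta_0}f_0=-ib\,e^{-i\theta_0b}\,\overline{h_0}$. Since $\mathcal R_{\theta_0}P=0$,
\[
\|bh_0\|=\|\mathcal R_{\theta_0}(I-P)\dot K_{\theta_0}f_0\|\le2\sqrt{\ti}.
\]
By injectivity $h_0\neq0$. A geodesic with $b=0$ misses $\{\chi>0\}$, so $h_0$ vanishes almost everywhere on $\{b=0\}$. Thus $bh_0\ne0$.

Finally, let $h_0\in K_\theta H_1$. Then $\mathcal R_\theta h_0=\mathcal R_{\theta_0}h_0=0$, so $(\theta-\theta_0)b\in2\pi\mathbb Z$ almost everywhere on $\{h_0\ne0\}$. This set has positive measure and $b>0$ almost everywhere on it. Either assumption on $b$ now forces $\theta=\theta_0$. The pair is therefore regular.
\end{proof}

The level set condition holds on the disk whenever $\chi$ is a nonincreasing function of the radius. In that case $b$, where positive, is a strictly decreasing function of the distance from the line to the origin.

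The first claim of the theorem covers all the true pairs in \cite[Theorem 5.5]{MV}. Indeed, let $f_0$ be smooth and compactly supported. By (F1), any solution $f\in H_1$ of $K_\theta f=h_0$ or of $K_{\theta_0}f=\dot K_{\theta_0}f_0$ is smooth. Hence Condition 5.3 of \cite{MV} implies regularity.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pgeneral}

We repeatedly use that, for nonnegative functions $u,v$ with positive finite integrals,
\begin{equation}\label{eq:norm}
\Big\|\frac u{\int u}-\frac v{\int v}\Big\|_{L^1}\le\frac{2\|u-v\|_{L^1}}{\int v}.
\end{equation}
Define
\[
\mathcal L_n(t)=1_{\Theta_n}(\theta_t)\int_{H_n}e^{\Lambda(K_{\theta_t}f)}\,d\pi_f(f),\qquad
\varphi(t)=\exp\big(t^T\ti\Delta-\tfrac12t^T\ti t\big).
\]
The posterior of $t=\sqrt n(\theta-\theta_0)$ differs from the law with density proportional to $\mathcal L_n$ by at most $2a_n+C\sup_{\Theta_n}|\varpi-\varpi(\theta_0)|$ in total variation. We work with the latter law. The function $\varphi$ is proportional to the density of $N(\Delta,\ti^{-1})$.

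Fix $(\theta_t,f)\in\Theta_n\times H_n$ and write $\sqrt n(I-P)K_{\theta_t}f=\Psi t+v$. Then $Pv=0$, and $\|v\|\le r_n|t|$ by \eqref{eq:loc2}. Since $Ph_0=h_0$, Pythagoras' theorem gives the exact factorisation
\[
e^{\Lambda(K_{\theta_t}f)}=e^{\Lambda(PK_{\theta_t}f)}\,\varphi(t)\,e^{Y},\qquad Y=\ip{\dot W-\Psi t}{v}-\tfrac12\|v\|^2 .
\]
Let $\mathcal G$ be the $\sigma$-field generated by $P\dot W$ and $\Delta$. The first two factors are $\mathcal G$-measurable. Given $\mathcal G$, the variable $Y$ is normal with mean $\ip{\Psi(\Delta-t)}v-\frac12\|v\|^2$ and variance at most $\|v\|^2$. Using $|e^Y-1|\le|Y|e^{|Y|}$, we find on the event $\{|\Delta|\le A\}$ that
\[
\varphi(t)\,\EE\big[|e^Y-1|\mid\mathcal G\big]\le\varphi(t)\,C_Ar_n(1+|t|^2)e^{C_Ar_n(1+|t|^2)}\le C_A'r_ne^{-t^T\ti t/4}
\]
for large $n$, uniformly in $(t,f)$. Integrate against $e^{\Lambda(PK_{\theta_t}f)}d\pi_f(f)\,dt$ and apply Markov's inequality conditionally on $\mathcal G$. As $\Delta$ is tight, for every fixed Borel set $E\subset\RR^d$,
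\begin{equation}\label{eq:factor}
\int_E|\mathcal L_n-\varphi J_n|\,dt=O_P(r_n)\int_EJ_n(t)e^{-t^T\ti t/4}\,dt .
\end{equation}
No supremum of the noise over $f$ has been taken, which is why no entropy condition is needed.

To prove (ii), take $E=\RR^d$ and note that $\sup_t\varphi(t)e^{t^T\ti t/4}=O_P(1)$. Then
\[
\int|\mathcal L_n/c_n-\varphi|\,dt=O_P(1)\big(r_n(1+\mathcal E_n)+\mathcal E_n\big).
\]
Since $\int\varphi$ is bounded below by a positive constant, \eqref{eq:norm} gives the claim.

To prove (i), note that the BvM is equivalent to (a) together with the following statement: for each $M$, the laws on $\{|t|\le M\}$ with densities proportional to $\mathcal L_n$ and $\varphi$ are at total variation distance $o_P(1)$. Necessity holds because the mass that $N(\Delta,\ti^{-1})$ gives to the ball is bounded away from zero in probability. For sufficiency let $M=M_n$ grow slowly.

On a fixed ball, $\varphi$ and $1/\varphi$ are uniformly $O_P(1)$. By \eqref{eq:factor} and \eqref{eq:norm}, we may thus replace $\mathcal L_n$ by $\varphi J_n$ in the statement. Again by \eqref{eq:norm}, multiplying two densities on the ball by $\varphi$ or by $1/\varphi$ and renormalising increases their distance by at most a factor $O_P(1)$. So the statement is equivalent to (b). \qed

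\subsection{Proof of Lemma \ref{lem:contr}}\label{sec:pcontr}

We follow the standard testing argument \cite[Chapter 8]{GV}. Write $h=RK_\theta f$, and let $\Pr$ denote the prior law of $(\theta,\omega,\xi)$, with $\theta\sim\varrho_n$.

\emph{Prior mass.} Choose $j$ attaining the infimum in \eqref{eq:eps} up to $\kappa_n$, and put $g=g_j$ and $\lambda=\ip{f_0}g$. Then $\|f_0-\lambda g\|\le\eps_n$, and $\omega=(j)$ has mass at least $ce^{-n\eps_n^2}$. By \eqref{eq:det},
\[
\Pr(\|T_g\xi\|\le\eps_n)\ge\EE e^{-n\|T_g\xi\|^2/2}-e^{-n\eps_n^2/2}=e^{-D(T_g)/2}-e^{-n\eps_n^2/2}\ge e^{-n\eps_n^2}
\]
for large $n$. The vector $\lambda g=T_g(\lambda e_\emptyset)$ has RKHS norm at most $\|f_0\|$. By the Cameron-Martin formula, centring the ball at $\lambda g$ costs at most a factor $e^{-\|f_0\|^2/2}$. Since $Rh_0=h_0$, the set $\mathcal B=\{\|h-h_0\|\le C\eps_n\}$ has prior mass at least $e^{-Cn\eps_n^2}$. Jensen's inequality on $\mathcal B$ gives
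\[
\log\int e^{\Lambda(h)}\,d\Pr\ge\log\Pr(\mathcal B)-Cn\eps_n^2+O_P(\sqrt n\eps_n).
\]
So for some $C_1$, the normalising constant of $\Pi_n^*$ exceeds $e^{-C_1n\eps_n^2}$ with probability tending to one.

\emph{Sieve.} Split $\xi=\xi'+\xi''$ into its coordinates inside and outside $\WW_n$, and let
\[
\mathcal S_n=\big\{\nu(\omega)\ge e^{-2(C_1+1)n\eps_n^2},\quad|\xi'|\le n,\quad\|T_{g(\omega)}\xi''\|\le\eps_n\big\}.
\]
As $\eps_n\to0$, we have $\omega\in\Omega_n$ on $\mathcal S_n$ for large $n$. By \eqref{eq:sqrt}, the first restriction fails with prior probability $O(e^{-(C_1+1)n\eps_n^2})$. A centred Gaussian vector $v$ in a Hilbert space satisfies $\Pr(\|v\|>a)\le2\exp(-a^2/(4\EE\|v\|^2))$. By \eqref{eq:words}, the other two restrictions thus fail with probabilities at most $2e^{-n^{2-p}/8}$ and $2e^{-n^{2-p}\eps_n^2/8}$. Hence $\Pr(\mathcal S_n^c)=O(e^{-(C_1+1)n\eps_n^2})$.

At most $e^{2(C_1+1)n\eps_n^2}$ values of $\omega$ occur in $\mathcal S_n$, and $\|f\|\le2n$ there. Discretise $\xi'$ with mesh $1/n$, using at most $(3n^2)^{2n^p}$ points, and $\theta$ with mesh $n^{-2}$. Since $\kappa_n\le n\eps_n^2$, the signals $h$ arising from $\mathcal S_n$ are covered by $e^{C_2n\eps_n^2}$ balls of radius $C_2\eps_n$, for some $C_2$.

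\emph{Tests.} Let $M\ge5C_2$. If one of these balls meets $\{\|h-h_0\|>M\eps_n\}$, its centre $h_1$ satisfies $\delta:=\|h_1-h_0\|\ge4M\eps_n/5$, and its radius is at most $\delta/4$. Consider the test that rejects when $\ip{X^{(n)}-h_0}{h_1-h_0}>\delta^2/2$. Its error probability is at most $e^{-n\delta^2/32}$, both under $h_0$ and under each signal in the ball. Let $\phi_n$ be the maximum of these tests. For large $M$ we have $\EE\phi_n\to0$ and
\[
\EE\Big[(1-\phi_n)\int_{\mathcal S_n^c\cup\{\|h-h_0\|>M\eps_n\}}e^{\Lambda(h)}\,d\Pr\Big]=O\big(e^{-(C_1+1)n\eps_n^2}\big).
\]
Markov's inequality and the bound on the normalising constant finish the proof. \qed

\subsection{Proof of Proposition \ref{prop:flat}}\label{sec:pflat}

Let $B:\ell^2\to H_2$ be Hilbert-Schmidt. Then $B^*\dot W$ is a random element of $\ell^2$, and the version $\ip{\dot W}{Bx}=\ip{B^*\dot W}x$ makes $x\mapsto\Lambda(Bx)$ a continuous concave quadratic function. Gaussian integration gives
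\begin{equation}\label{eq:gauss}
Z(B):=\EE_\xi e^{\Lambda(B\xi)}=e^{F(B)-D(B)/2},\qquad F(B)=\max_{x\in\ell^2}\big(\Lambda(Bx)-\tfrac12|x|^2\big).
\end{equation}
The maximum is attained at
\[
x_B=G(nh_0+\sqrt n\dot W),\qquad G=(I+nB^*B)^{-1}B^*=B^*(I+nBB^*)^{-1}.
\]
Put $B_\omega=K_{\theta_0}T_{g(\omega)}$ and $x_\omega=x_{B_\omega}$. By \eqref{eq:inv},
\[
\bar J_n(\theta)=\sum_{\omega\in\Omega_n}\nu(\omega)Z(B_\omega S_\theta).
\]
We use the version given by \eqref{eq:gauss} with $(B_\omega S_\theta)^*\dot W=S_\theta^*(B_\omega^*\dot W)$. All constants below are uniform in $\omega$.

\paragraph{Step 1: sensitivity of one component.}
We claim that if $\|S-I\|\le\delta\le1/8$, then
\begin{equation}\label{eq:one}
|\log Z(BS)-\log Z(B)|\le2\delta\big(|x_B|^2+D(B)\big).
\end{equation}
We have $F(BS)=\max_x(\Lambda(Bx)-\frac12|S^{-1}x|^2)$ and
\[
(1-2\delta)|x|^2\le|S^{-1}x|^2\le(1+3\delta)|x|^2 .
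\]
Taking $x=x_B$ gives $F(BS)\ge F(B)-\frac32\delta|x_B|^2$. Strong concavity gives $\Lambda(Bx)-\frac12|x|^2\le F(B)-\frac12|x-x_B|^2$, and therefore
\[
F(BS)\le F(B)+\max_x\big(\delta|x|^2-\tfrac12|x-x_B|^2\big)=F(B)+\frac{\delta}{1-2\delta}|x_B|^2 .
\]
The singular values of $BS$ lie within factors $1\pm\delta$ of those of $B$. By concavity, $|\log(1+ay)-\log(1+y)|\le|a-1|\log(1+y)$ for $a,y\ge0$. Hence $|D(BS)-D(B)|\le3\delta D(B)$, and \eqref{eq:one} follows.

For a single component $|x_\omega|^2$ may be far larger than $\sqrt n$. The next two steps show that such components carry little weight in the mixture.

\paragraph{Step 2: rounding the maximiser.}
For a Hilbert-Schmidt operator $U$ defined on $H_2$, Gaussian concentration gives $\|U\dot W\|\le\|U\|_{\HS}+2\sqrt n\|U\|$ outside an event of probability $e^{-2n}$. Off that event,
\begin{equation}\label{eq:conc}
\|U(nh_0+\sqrt n\dot W)\|\le Cn\|U\|+\sqrt n\|U\|_{\HS}.
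\end{equation}
Let $B=B_\omega$, and let $E$ be the projection of $\ell^2$ onto the coordinates outside $\WW_n$. We have $\|B\|_{\HS}\le C$, and $\|BE\|_{\HS}\le Cn^{p/2-1}$ by \eqref{eq:words}. Consequently
\begin{gather*}
\|G\|\le n^{-1/2},\qquad\|G\|_{\HS}\le C,\qquad\|BG\|\le n^{-1},\qquad\|BG\|_{\HS}\le Cn^{-1/2},\\
\|EG\|\le\|EG\|_{\HS}\le Cn^{p/2-1}.
\end{gather*}
Apply \eqref{eq:conc} to $G$, $BG$ and $EG$, and recall that $|\Omega_n|\le e^n$. With probability at least $1-3e^{-n}$, for all $\omega\in\Omega_n$,
\begin{equation}\label{eq:x}
|x_\omega|\le C\sqrt n,\qquad\|B_\omega x_\omega\|\le C,\qquad|Ex_\omega|\le Cn^{p/2}.
\end{equation}
We work on this event, with $n$ large.

Fix $\omega\in\Omega_n$ and write $x=x_\omega$. Round the coordinates of $x$ in $\WW_n$ to the grid $n^{-1}\mathbb Z$ and set the others to zero. By \eqref{eq:x} this gives a vector $y=y_\omega\in\YY_n$. It has the form $y=x-Ex+\rho$ with $|\rho|\le Cn^{p/2-1}$, so
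\[
\|B(y-x)\|\le\|BE\|\,|Ex|+C|\rho|\le Cn^{p-1}.
\]
The gradient of $\Lambda(B\,\cdot)$ at the maximiser $x$ equals $x$. Thus
\begin{equation}\label{eq:round}
\begin{split}
\Lambda(By)-\Lambda(Bx)&=\ip x{y-x}-\frac n2\|B(y-x)\|^2\\
&\ge-|Ex|^2-|x||\rho|-Cn^{2p-1}\ge-Cn^p .
\end{split}
\end{equation}
Also $\|By\|\le C$. By Assumption \ref{ass}(ii), $\lambda:=\|T_{g(\omega)}y\|\le C$.

\paragraph{Step 3: passing to another component.}
Let $\omega'$ be $\omega$ with the pair $(n,y_\omega)$ appended. By construction, $B_{\omega'}(\lambda e_\emptyset)=B_\omega y_\omega$, also when $\lambda=0$. Only countably many vectors $B_\omega y$ can occur, so almost surely our versions of $\Lambda$ agree on the two sides. By \eqref{eq:round},
\[
F(B_{\omega'})\ge\Lambda(B_\omega y_\omega)-\tfrac12\lambda^2\ge F(B_\omega)+\tfrac12|x_\omega|^2-Cn^p .
\]
Moreover $\nu(\omega')=q_n\nu(\omega)$. With \eqref{eq:det}, \eqref{eq:q} and \eqref{eq:gauss}, this gives
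\[
\nu(\omega)Z(B_\omega)\,e^{|x_\omega|^2/2}\le e^{C\kappa_n}\,\nu(\omega')Z(B_{\omega'}).
\]
The map $\omega\mapsto\omega'$ is injective, since $\omega$ is recovered by deleting the last pair. Lemma \ref{lem:contr}, with $\varrho_n$ the point mass at $\theta_0$, shows that $\sum_{\omega\in\Omega}\nu(\omega)Z(B_\omega)\le2\bar J_n(\theta_0)$ with probability tending to one. Define probability weights on $\Omega_n$ by $\hat\nu(\omega)=\nu(\omega)Z(B_\omega)/\bar J_n(\theta_0)$. Summing the last display yields
\begin{equation}\label{eq:moment}
\sum_{\omega\in\Omega_n}\hat\nu(\omega)\,e^{|x_\omega|^2/2}\le e^{C\kappa_n}.
\end{equation}

\paragraph{Step 4: conclusion.}
Let $\delta=\|S_\theta-I\|$. By \eqref{eq:inv}, $\delta\le C|\theta-\theta_0|\le1/8$ for $\theta$ near $\theta_0$. Jensen's inequality and \eqref{eq:moment} give
\[
\sum_\omega\hat\nu(\omega)e^{2\delta|x_\omega|^2}\le e^{4C\delta\kappa_n},\qquad
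\sum_\omega\hat\nu(\omega)e^{-2\delta|x_\omega|^2}\ge e^{-4C\delta\kappa_n}.
\]
By \eqref{eq:one} and \eqref{eq:det}, the ratio
\[
\frac{\bar J_n(\theta)}{\bar J_n(\theta_0)}=\sum_{\omega\in\Omega_n}\hat\nu(\omega)\frac{Z(B_\omega S_\theta)}{Z(B_\omega)}
\]
therefore lies between $e^{-C'\delta\kappa_n}$ and $e^{C'\delta\kappa_n}$. The event on which this holds does not depend on $\theta$. \qed

\begin{thebibliography}{99}

\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.

\bibitem{Bi} P. J. Bickel. On adaptive estimation. \emph{Ann. Statist.} 10, 1982.

\bibitem{BK} P. J. Bickel and B. J. K. Kleijn. The semiparametric Bernstein-von Mises theorem. \emph{Ann. Statist.} 40, 2012.

\bibitem{Ca} I. Castillo. A semiparametric Bernstein-von Mises theorem for Gaussian process priors. \emph{Probab. Theory Related Fields} 152, 2012.

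\bibitem{CR} I. Castillo and J. Rousseau. A Bernstein-von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2015.

\bibitem{FSU} B. Frigyik, P. Stefanov and G. Uhlmann. The X-ray transform for a generic family of curves and weights. \emph{J. Geom. Anal.} 18, 2008. arXiv:math/0702065.

\bibitem{GV} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem{Kl} C. A. J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1987.

\bibitem{MMV} A. Magra, F. van der Meulen and A. van der Vaart. Semi-parametric Bernstein-von Mises theorem in a parabolic PDE problem. arXiv:2602.00889, 2026.

\bibitem{MV} A. Magra and A. van der Vaart. Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901, 2026.

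\bibitem{MVZ} A. Magra, A. van der Vaart and H. van Zanten. Semi-parametric Bernstein-von Mises theorem in linear inverse problems. arXiv:2310.02883, 2023.

\bibitem{Po} G. Popescu. Models for infinite sequences of noncommuting operators. \emph{Acta Sci. Math. (Szeged)} 53, 1989.

\bibitem{RV} K. Ray and A. van der Vaart. Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2020.

\bibitem{Ro} P. Rosa. Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

\bibitem{Rota} G.-C. Rota. On models for linear operators. \emph{Comm. Pure Appl. Math.} 13, 1960.

\bibitem{SU} M. Salo and G. Uhlmann. The attenuated ray transform on simple surfaces. \emph{J. Differential Geom.} 88, 2011. arXiv:1004.2323.

\bibitem{Wa} C. D. Walker. Parametrization, prior independence, and the semiparametric Bernstein-von Mises theorem for the partially linear model. arXiv:2306.03816, 2023.

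\bibitem{SW} S. Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2004.

\bibitem{YCD} Y. Yang, G. Cheng and D. B. Dunson. Semiparametric Bernstein-von Mises theorem: second order studies. arXiv:1503.04493, 2015.

\bibitem{Yiu} A. Yiu, E. Fong, C. Holmes and J. Rousseau. Semiparametric posterior corrections. \emph{J. R. Stat. Soc. Ser. B} 87, 2025.

\end{thebibliography}

\end{document}
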